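\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Fundamental Limits of Biometric Membership Verification With Secret Binding Under Joint Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biometric database often has to decide only whether a person is enrolled and, if so, release that person's secret key. It need not name the person. For noiseless data, a Bloom filter decides membership with a number of bits per individual that does not depend on the population size. We determine what is possible for noisy data. For every finite memoryless source whose enrollment and probe observations are dependent, we characterize the capacity region of population, secrecy, false-acceptance, template, and privacy-leakage rates, with vanishing error probabilities and normalized leakage measures. The database may be an arbitrary joint function of the data of all individuals. For membership verification alone, the saving over an identification system is exactly the rate of the individual's index. If the two observations have no common part, an exponentially large population of size $M$ still requires order $\log M$ bits per individual. When keys are bound and no false-acceptance exponent is demanded, every population whose rate does not exceed the key rate is supported at the rates of a single individual. The converse rests on a structure theorem. It shows that the dual total correlation of a sequence over a finite alphabet controls how many polynomial images of Gaussian noise are needed to approximate the sequence in Hamming distance.
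\end{abstract}

\section{Introduction}

A biometric system compares a fresh measurement of a person, called a probe, with data that were stored at enrollment. In identification, the system returns the name of the person. Many applications ask for less. A door lock or a duplicate check has to decide only whether the person is enrolled, and a key store has to return only the person's key. One would hope that a database built for these tasks can be much smaller, and can reveal much less, than an identification database.

Willems et al.\ \cite{willems} found the capacity of the discrete memoryless \emph{biometric identification system} (BIS). Tuncel \cite{tuncel} added a storage constraint, and Ignatenko and Willems \cite{iw} added secret keys and privacy-leakage. G\"unl\"u and Kramer \cite{gunlu} treated noisy enrollment of a single individual. Yachongka and Yagi \cite{yy} combined these features. For a source $X$, an enrollment observation $Y$, and a probe $Z$, they showed that the identification, secrecy, template, and privacy-leakage rates of the BIS with chosen secrets are characterized by
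\begin{align}
R_I+R_S\le I(Z;U),\qquad R_J\ge I(Y;U),\qquad R_L\ge I(X;U)-I(Z;U)+R_I, \label{bis}
\end{align}
where $Z-X-Y-U$ is a Markov chain. Generated secrets and strong secrecy are treated in \cite{yygs} and \cite{yystrong}. In these multi-individual models, each individual has a separate template and the decoder must output the individual's index. The term $R_I$ enters the converse through Fano's inequality for that index.

Without the index and without noise, the population size does not affect the cost per individual. A Bloom filter \cite{bloom}, \cite{carter} encodes all individuals jointly with $O(\log(1/\delta))$ bits each at false-acceptance probability $\delta$, and keys can be retrieved in a similar way \cite{bloomier}. A rate-distortion theorem for noiseless membership testing is given in \cite{guo}. Less is known for noisy probes. Distance-sensitive Bloom filters \cite{kirsch}, \cite{goswami} have been studied in worst-case models, with space bounds stated up to constant factors. Gheisari et al.\ \cite{gheisari1}, \cite{gheisari2} proposed group membership verification as a privacy-preserving alternative to identification. They analyzed symbol-wise aggregation of templates, for which the sequence length must grow in proportion to the group size. To our knowledge, the limits of arbitrary joint encoding have not been determined for noisy sources.

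In this paper, we determine these limits. We keep the source model of \cite{yy} and change the system as follows:
\begin{enumerate}[label=\arabic*)]
\item the database is an arbitrary joint function of all enrollment observations and keys,
\item the decoder outputs the key but not the index,
\item persons who are not enrolled must be rejected.
\end{enumerate}
Theorem \ref{th1} gives the capacity region in single-letter form for finite alphabets with $I(Y;Z)>0$. The sum $R_I+R_S$ in (\ref{bis}) becomes $\max\{R_I,R_S\}$, and an unordered list of records is optimal. As special cases, the region contains the rates of Bloom-type filters for noiseless data and the chosen-secret region of \cite{gunlu}.

The difficulty lies in the converse. A membership decision is one bit, so Fano's inequality says nothing about the population size. Moreover, a joint database need not contain anything that resembles a template. Like the generator matrix of a code, it may describe exponentially many accepted sequences at once. We deal with all such possibilities through Theorem \ref{th2}, which bounds the description length of an arbitrary distribution in terms of its dual total correlation (DTC) \cite{han}. If the probe had small DTC given the database, then a set of small probability with a short description would contain a constant fraction of the population. This is impossible for independent individuals.

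The closest results to Theorem \ref{th2} are due to Austin. A distribution with DTC $o(n)$ is a mixture of near-product distributions whose mutual information is at most the DTC \cite{austin1}; see also \cite{eldan}. A general distribution is, up to a small remainder, a mixture of $c\exp(c\cdot\DTC)$ concentrated distributions, where $c$ depends on the accuracy \cite{austin2}. Our converse needs DTC of order $n$, the constant one in the exponent, and components with short descriptions. We obtain such components by running a Langevin diffusion from random starting points. Diffusions started from samples are also used in \cite{koehler}, under a spectral assumption that we do not make.

The rest of the paper proceeds as follows. Sect.\ \ref{sec2} fixes the notation and the model, and Sect.\ \ref{sec3} states the results. Theorem \ref{th1} is proved in Sect.\ \ref{sec4} and Theorem \ref{th2} in Sect.\ \ref{sec5}. Sect.\ \ref{sec6} concludes the paper.

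\section{Notation and Model Descriptions}\label{sec2}

\subsection{Notation}
Logarithms are natural and $h_b$ is the binary entropy function. We write $[1,n]=\{1,\dots,n\}$. For a sequence $A^n$ of random variables (RVs), $A_{\cK}$ is the subsequence indexed by $\cK\subset[1,n]$, and $A_{\setminus t}$ is the sequence without its $t$th symbol. The Hamming distance is $d_H$, and $|\cdot|$ denotes the Euclidean norm of a vector. Typicality is used as in \cite{egk}. The conditional DTC is
\begin{align}
\DTC(A^n|V)=H(A^n|V)-\sum_{t=1}^nH(A_t|A_{\setminus t},V)\ \ge 0,
\end{align}
and $\DTC(A^n)$ is its unconditional version. For RVs with densities, entropy is replaced by differential entropy.

\subsection{Model Descriptions}
Let $P_{XYZ}=P_XP_{Y|X}P_{Z|X}$ be a distribution on finite alphabets $\mathcal X,\mathcal Y,\mathcal Z$, in which every letter has positive probability. The enrolled individuals are $i\in[1,M_I]$, and $i=0$ denotes an outsider. The triples $(X_i^n,Y_i^n,Z_i^n)$ are independent over $i$, and each is i.i.d.\ according to $P_{XYZ}$. They are the bio-data sequence, the enrollment observation, and the probe of individual $i$.

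\medskip
\noindent(I) \emph{Enrollment Phase}:

The keys $S_1,\dots,S_{M_I}$ are uniform on $\mathcal S=[1,M_S]$, and are independent of each other and of all sequences. A possibly randomized encoder $f$ produces the database
\begin{align}
J=f(Y_1^n,S_1,\dots,Y_{M_I}^n,S_{M_I})\in\mathcal J .
\end{align}

\noindent(II) \emph{Verification Phase}:

A decoder $g:\mathcal Z^n\times\mathcal J\to\mathcal S\cup\{\bot\}$ receives a probe and the database. It outputs a key or the rejection symbol $\bot$. The case $M_S=1$ is pure membership verification.

\medskip
Join $y\in\mathcal Y$ and $z\in\mathcal Z$ by an edge if $P_{YZ}(y,z)>0$. Let $Q$ be the connected component of this bipartite graph that contains $Y$ and $Z$. This is the \emph{common part} of G\'acs and K\"orner \cite{gacs}. It is a function of $Y$ and also a function of $Z$. It is constant if, for example, $P_{YZ}$ has full support.

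\section{Definitions and Main Results}\label{sec3}

\begin{definition}\label{def1}
A tuple $(R_I,R_S,R_F,R_J,R_L)$ of nonnegative population, secrecy, false-acceptance, template, and privacy-leakage rates is achievable if, for every $\delta>0$ and all large $n$, there are $M_I$, $M_S$, $f$, and $g$ such that
\begin{align}
\max_{i\in[1,M_I]}\Pr\{g(Z_i^n,J)\ne S_i\}&\le\delta, \label{err}\\
\Pr\{g(Z_0^n,J)\ne\bot\}&\le\min\{\delta,e^{-n(R_F-\delta)}\}, \label{fa}\\
\big|\tfrac1n\log M_I-R_I\big|\le\delta,\qquad \big|\tfrac1n\log M_S-R_S\big|&\le\delta, \label{size}\\
\tfrac{1}{nM_I}\log|\mathcal J|&\le R_J+\delta, \label{sto}\\
\max_{i\in[1,M_I]}\tfrac1nI(X_i^n;J)&\le R_L+\delta, \label{pri}\\
\max_{i\in[1,M_I]}\tfrac1nI(S_i;J)&\le\delta. \label{sec}
\end{align}
The capacity region $\mathcal R$ is the closure of the set of achievable tuples.
\end{definition}

Condition (\ref{sto}) measures storage per individual. If $J$ is a tuple of separately encoded templates, then (\ref{sto})--(\ref{sec}) are the corresponding conditions of \cite{yy}. As in \cite{yy}, condition (\ref{sec}) protects the key of each given individual. It does not require the unordered collection of all keys to be hidden.

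\begin{theorem}\label{th1}
If $I(Y;Z)>0$, then $\mathcal R$ is the set of nonnegative tuples that satisfy
\begin{align}
\max\{R_I,R_S\}+R_F&\le I(Z;U), \label{r1}\\
R_J&\ge I(Y;U)-I(Z;U)+R_S+R_F, \label{r2}\\
R_L&\ge I(X;U)-I(Z;U)+R_F \label{r3}
\end{align}
for some $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$.
\end{theorem}

\begin{remark}\label{rem1}
By the support lemma \cite[Appendix C]{egk}, $|\mathcal Y|+2$ letters suffice to preserve $P_Y$, $H(X|U)$, $H(Y|U)$, and $H(Z|U)$. Hence the bound on $|\mathcal U|$ does not restrict the region. Erasing $U$ with a fixed probability multiplies $I(X;U)$, $I(Y;U)$, and $I(Z;U)$ by a common factor. Hence we may always assume equality in (\ref{r1}).
\end{remark}

\begin{remark}
Suppose that $R_F=0$ and $R_I\le R_S$. By Remark \ref{rem1}, the region is then (\ref{bis}) with $R_I=0$, which is the single-individual region of \cite{gunlu}. Such a population therefore costs nothing in key rate, storage per individual, or privacy-leakage. For $X=Y=Z$, the bound (\ref{r2}) becomes $R_J\ge R_S+R_F$, the usual storage bound for a filter with retrieval.
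\end{remark}

\begin{corollary}\label{cor1}
Let $I(Y;Z)>0$, $R_S=R_F=0$, and $0\le R_I\le I(Y;Z)$. The smallest template rate is
\begin{align}
R_J^*(R_I)=\min\{I(Y;U):\ Z-Y-U,\ I(Z;U)=R_I\}-R_I, \label{rjstar}
\end{align}
and it is positive if and only if $R_I>H(Q)$.
\end{corollary}
\noindent(Proof)\quad Equation (\ref{rjstar}) follows from Theorem \ref{th1} and Remark \ref{rem1}. If $R_I\le H(Q)$, an erased version of $Q$ gives the value zero. Conversely, suppose that $I(Y;U)=I(Z;U)$. Then $Y-Z-U$ is also a Markov chain, so $P_{U|Y=y}=P_{U|Z=z}$ on every edge $(y,z)$. Thus $U$ depends on $Z$ only through $Q$, and $I(Z;U)\le H(Q)$. \qed

\medskip
The minimum in (\ref{rjstar}) is the smallest template rate for identification in (\ref{bis}). Joint encoding and the weaker task together therefore save the rate $R_I$ of the index, and nothing more. The same holds for the privacy-leakage rate.

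For example, let $Y$ and $Z$ be uniform bits that differ with probability $p\in(0,1/2)$, and put $p*x=p(1-x)+(1-p)x$. Mrs.\ Gerber's lemma \cite{egk} gives
\begin{align}
R_J^*\big(\log2-h_b(p*x)\big)=h_b(p*x)-h_b(x),\qquad 0\le x\le 1/2 .
\end{align}
As $R_I\downarrow0$, the ratio of the storage per individual to $\log M_I$ tends to $(1-2p)^{-2}-1$.

The converse part of Theorem \ref{th1} uses the following result, in which the distribution of $A^n$ is arbitrary.

\begin{theorem}\label{th2}
For every finite alphabet $\cA$ and every $\epsilon\in(0,1)$, there is a constant $c$ with the following property. For each $n\ge2$ there is a set $\mathcal D_n$ of at most $\exp(n^c)$ distributions on $\cA^n$ such that, for every RV $A^n$ on $\cA^n$ and every $r>0$, one can find $\mu_1,\dots,\mu_N\in\mathcal D_n$ with $N=\lceil ce^r\rceil$ and a coupling of $A^n$ with $\hat A^n\sim\frac1N\sum_{l}\mu_l$ that satisfies
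\begin{align}
\Pr\{d_H(A^n,\hat A^n)>\epsilon n\}\le\frac{\DTC(A^n)+\epsilon n+1}{r}+\epsilon. \label{struct}
\end{align}
\end{theorem}

The set $\mathcal D_n$ does not depend on the distribution of $A^n$. Each of its members is obtained by applying a polynomial map of bounded degree to a standard Gaussian vector and quantizing each coordinate.

\section{Proof of Theorem \ref{th1}}\label{sec4}

\subsection{Achievability (Direct) Part}

\noindent\emph{Overview}:

Each observation is quantized, and a part of the key masks a part of the quantization index, as in \cite{iw}, \cite{gunlu}, \cite{yy}. The resulting records are stored without their order. Discarding the order saves storage \cite{varshney}, and it also protects the remaining part of the key.

\medskip
\noindent\emph{Parameter Settings}:

Take a tuple satisfying (\ref{r1})--(\ref{r3}) and put $C=\max\{R_I,R_S\}+R_F$. Since $\mathcal R$ is closed and $I(Y;Z)>0$, we may assume $C>0$. By Remark \ref{rem1}, we may assume $I(Z;U)=C$. Let $R'=\min\{R_I,R_S\}$ and $R''=R_S-R'$, so that $R_I+R''=C-R_F$. For $\eta\in(0,1)$, set
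\begin{align*}
M_I=\lceil e^{n(1-\eta)R_I}\rceil,\quad M'=\lceil e^{n(1-\eta)R'}\rceil,\quad M''=\lceil e^{n(1-\eta)R''}\rceil,\quad M_S=M'M''.
\end{align*}
Write $S_i=(S_i',S_i'')\in[1,M']\times\mathbb Z_{M''}$. Let $N_U$ be the smallest multiple of $M''$ that is at least $e^{n(I(Y;U)+\eta)}$. Then $M'\le M_I\le N_U$. The typicality parameters are chosen small in terms of $\eta$ and $C$.

\medskip
\noindent\emph{Random Code Generation}:

Generate $N_U$ codewords $u^n(m,l)$, $m\in[1,N_U/M'']$, $l\in\mathbb Z_{M''}$, i.i.d.\ from $P_U$.

\medskip
\noindent\emph{Encoding (Enrollment)}:

Independently for each $i$, choose $K_i=(m_i,l_i)$ uniformly among the indexes whose codewords are jointly typical with $Y_i^n$. If there is none, choose it uniformly among all indexes. The record of individual $i$ is $(m_i,\,l_i+S_i'',\,S_i')$. The database $J$ is the multiset of the $M_I$ records.

\medskip
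\noindent\emph{Decoding (Verification)}:

Each record $(m,l,s')$ and each $s''\in\mathbb Z_{M''}$ define a candidate with index $(m,l-s'')$ and key $(s',s'')$. If exactly one candidate has a codeword jointly typical with the probe, the decoder outputs its key. Otherwise it outputs $\bot$.

\medskip
\noindent\emph{Analysis of Error Probabilities}:

A fixed codeword is jointly typical with a sequence drawn from $P_Z^n$ with probability at most $p_n=e^{-nC(1-\eta/2)}$. For every codebook, the false-acceptance probability is therefore at most
\begin{align}
M_IM''p_n\le4e^{-n((1-\eta)R_F+\eta C/2)}. \label{pack}
\end{align}
The same bound applies to the event that $Z_i^n$ matches a candidate from the record of another individual.

Now average over the codebook. By the covering and conditional typicality lemmas \cite{egk}, $(u^n(K_i),X_i^n,Y_i^n,Z_i^n)$ is jointly typical with probability tending to one. The expected number of codewords jointly typical with $Z_i^n$ is at most $N_Up_n$. Given $K_i$, the other indexes are exchangeable, so each of them matches with probability at most $N_Up_n/(N_U-1)\le2p_n$. Hence a wrong candidate from the record of $i$ matches with probability at most $2M''p_n$.

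Fix a codebook for which the total probability of these failures tends to zero. By symmetry, this probability is the same for all $i$. Since the decoder finds both $K_i$ and $S_i$, Fano's inequality gives
\begin{align}
H(K_i,S_i|J,Z_i^n)=o(n). \label{fanoK}
\end{align}
Counting conditionally typical sequences gives $H(Y_i^n|K_i)\le n(H(Y|U)+\eta)$ and $H(Y_i^n|X_i^n,K_i)\le n(H(Y|X,U)+\eta)$ for large $n$. Thus
\begin{align}
H(K_i)\ge n(I(Y;U)-\eta),\qquad H(K_i|X_i^n)\ge n(I(Y;U)-I(X;U)-\eta). \label{HK}
\end{align}

\noindent\emph{Analysis of Template Rate}:

The number of multisets is $\binom{N_UM'+M_I-1}{M_I}\le(2eN_UM'/M_I)^{M_I}$. Therefore
\begin{align}
\frac{H(J)}{M_I}\le\frac{\log|\mathcal J|}{M_I}\le\log\frac{2eN_UM'}{M_I}
=n\big(I(Y;U)+\eta-(1-\eta)(C-R_S-R_F)\big)+O(1). \label{HJ}
\end{align}

\noindent\emph{Analysis of Privacy-Leakage Rate}:

Let $\mathbf X$, $\mathbf K$, and $\mathbf S$ collect the $X_i^n$, $K_i$, and $S_i$ of all enrolled individuals. The database is a function of $(\mathbf K,\mathbf S)$, and $Z_i^n$ is independent of $(\mathbf K,\mathbf S)$ given $\mathbf X$. Hence
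\begin{align*}
H(J|\mathbf X)=H(\mathbf K,\mathbf S|\mathbf X)-H(\mathbf K,\mathbf S|J,\mathbf X)
\ge M_I\big(H(K_1|X_1^n)+\log M_S-H(K_1,S_1|J,Z_1^n)\big).
\end{align*}
Together with (\ref{fanoK})--(\ref{HJ}), this gives
\begin{align}
\frac{1}{nM_I}I(\mathbf X;J)\le I(X;U)+2\eta-(1-\eta)(C-R_F)+o(1). \label{jointX}
\end{align}

\noindent\emph{Analysis of Secrecy-Leakage}:

Given $(J,S_1)$, the index $K_1$ is specified by selecting one of the records whose last entry is $S_1'$. The expected number of these records is at most $1+M_I/M'\le2M_I/M'$, so $H(K_1|J,S_1)\le\log(2M_I/M')$. The $K_i$ are independent of each other and of $\mathbf S$. Hence $H(J|\mathbf S)=I(\mathbf K;J,\mathbf S)\ge M_II(K_1;J,S_1)$, and
\begin{align}
\frac{1}{M_I}I(\mathbf S;J)\le\log\frac{2eN_UM'}{M_I}+\log\frac{2M_I}{M'}-H(K_1)\le2n\eta+O(1). \label{jointS}
\end{align}

By independence and symmetry, $I(X_i^n;J)\le I(\mathbf X;J)/M_I$ and $I(S_i;J)\le I(\mathbf S;J)/M_I$. For $\eta$ small in terms of $\delta$, all conditions of Definition \ref{def1} now follow from (\ref{pack}), (\ref{HJ}), (\ref{jointX}), and (\ref{jointS}). \qed

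\subsection{Converse Part}

Fix an achievable tuple, a small $\delta>0$, and a code satisfying Definition \ref{def1} with $n$ large. Constants implied by $O(\cdot)$ depend only on the source and the tuple.

Let $W$ be uniform on $[1,M_I]$ and independent of everything else. Write $(X^n,Y^n,Z^n,S)$ for the data of individual $W$, and put
\begin{align}
V=(J,S).
\end{align}
It is essential that $V$ does not contain $W$. The triple $(X^n,Y^n,Z^n)$ is i.i.d., and $Z^n-X^n-Y^n-V$ is a Markov chain.

\medskip
\noindent\emph{Analysis of Secrecy and False-Acceptance Rates}:

The event $\{g(Z^n,J)\neq\bot\}$ has probability at least $1-\delta$. Under the product of the distributions of $Z^n$ and $J$, its probability is at most $e^{-n(R_F-\delta)}$. The data processing inequality for divergence gives
\begin{align}
I(J;Z^n)\ge n(R_F-O(\delta)). \label{cF}
\end{align}
By (\ref{sec}), $H(S|J)\ge H(S|J,W)\ge\log M_S-n\delta$. By Fano's inequality, $H(S|J,Z^n)\le nO(\delta)$. Hence
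\begin{align}
I(V;Z^n)=I(J;Z^n)+I(S;Z^n|J)\ge n(R_S+R_F-O(\delta)). \label{cS}
\end{align}

\noindent\emph{Analysis of Template and Privacy-Leakage Rates}:

Since the observations and keys are independent,
\begin{align*}
\log|\mathcal J|\ge I(Y_1^n,\dots,Y_{M_I}^n;J|S_1,\dots,S_{M_I})\ge\sum_iI(Y_i^n;J,S_i)=M_II(Y^n;V,W)\ge M_II(Y^n;V).
\end{align*}
With (\ref{sto}) and (\ref{cS}), we obtain
\begin{align}
I(V;Y^n|Z^n)=I(V;Y^n)-I(V;Z^n)\le n(R_J-R_S-R_F+O(\delta)). \label{cJ}
\end{align}
Similarly, $I(X^n;J)\le I(X^n;J|W)\le n(R_L+\delta)$, and (\ref{cF}) gives
\begin{align}
I(V;X^n|Z^n)\le I(J;X^n)-I(J;Z^n)+H(S|J,Z^n)\le n(R_L-R_F+O(\delta)). \label{cL}
\end{align}

\noindent\emph{Analysis of Population Rate}:

None of the above bounds involves $R_I$. To bring it in, we improve the probe slightly. Fix $w\in(0,1)$ before choosing $\delta$, and regard $\mathcal Y$ and $\mathcal Z$ as disjoint. Independently for all $i$ and $t$, let
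\begin{align}
\tZ_{it}=\begin{cases}Y_{it}&\text{with probability }w,\\ Z_{it}&\text{with probability }1-w.\end{cases}
\end{align}
The distribution $\tP$ of this symbol has full support on $\cA=\mathcal Y\cup\mathcal Z$. Put $\tZ^n=\tZ_W^n$. Then $V-\tZ^n-Z^n$ is a Markov chain, and the common part $Q_t$ is a function of $\tZ_t$.

The first lemma shows that the database confines the improved probe to a set of exponentially small probability, even if its false-acceptance probability is only a small constant.

\begin{lemma}\label{lem1}
Suppose that $R_F>0$ or $R_I>H(Q)$. There is $b>0$, depending only on the source, the tuple, and $w$, such that for small $\delta$ and large $n$ there are sets $\cB_j\subset\cA^n$, $j\in\mathcal J$, with
\begin{align}
\tP^n(\cB_j)\le e^{-nb},\qquad\Pr\{\tZ^n\notin\cB_J\}\le8\sqrt\delta .
\end{align}
\end{lemma}

\noindent(Proof)\quad Let $\mathcal G_j=\{z^n:g(z^n,j)\ne\bot\}$, and let $p_j(z)=\Pr\{Z^n\in\mathcal G_j|\tZ^n=z\}$ for $z\in\cA^n$. The Markov chain and (\ref{err}) give $\E[1-p_J(\tZ^n)]\le\delta$, so
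\begin{align}
\Pr\{p_J(\tZ^n)<2/3\}\le3\delta. \label{pj}
\end{align}

Suppose first that $R_F>0$. Put $\cB_j=\{p_j\ge2/3\}$ if $P_Z^n(\mathcal G_j)\le e^{-nR_F/2}$, and $\cB_j=\emptyset$ otherwise. Then $\tP^n(\cB_j)\le\frac32e^{-nR_F/2}$. By (\ref{fa}) and Markov's inequality, the second alternative has probability at most $e^{-n(R_F/2-\delta)}$. Together with (\ref{pj}), this proves the lemma in this case.

Now suppose that $R_I>H(Q)$. We split $p_j$ into parts of low and high degree. For each value $q$ of $Q$, define $\Pi_q:L^2(P_{Z|Q=q})\to L^2(P_{\tZ|Q=q})$ by $\Pi_qF(\tZ)=\E[F(Z)|\tZ]$. If $\Pi_q$ preserves the norm of $F$, then $F(Z)$ is a function of $\tZ$. Since $w>0$, it is then a function of $Y$, and so $F$ is constant on the component $q$. Hence $\Pi_q\Pi_q^*$ has an orthonormal eigenbasis $\chi_{q,0}=1,\chi_{q,1},\dots$ in which all eigenvalues except the first are at most some $\lambda\in(0,1)$. Extend these functions by zero outside the component. The functions
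\begin{align*}
z\longmapsto P_Q^n(q^n)^{-1/2}\prod_{t=1}^n\chi_{q_t,k_t}(z_t),
\end{align*}
indexed by $(q^n,k^n)$, form an orthonormal basis of $L^2(\tP^n)$. The degree of a basis function is the number of nonzero $k_t$.

Choose $\gamma\in(0,1/2)$ with $H(Q)+h_b(\gamma)+\gamma\log|\cA|+4\gamma\le R_I$, and let $\delta\le\gamma$. Write $p_j=p_j^{\rm lo}+p_j^{\rm hi}$, where $p_j^{\rm lo}$ is the projection onto degrees at most $\gamma n$. On each class $q^n$, the function $p_j$ is the image of the indicator of $\mathcal G_j$ under $\bigotimes_t\Pi_{q_t}$. Therefore, in $L^2(\tP^n)$,
\begin{align}
\|p_j^{\rm lo}\|^2\le P_Z^n(\mathcal G_j),\qquad\|p_j^{\rm hi}\|^2\le\lambda^{\gamma n}. \label{norms}
\end{align}
Put $\cB_j=\{p_j^{\rm hi}\ge1/3\}$. Then $\tP^n(\cB_j)\le9\lambda^{\gamma n}$.

It remains to show that $p_J^{\rm lo}$ is small for most individuals. Let $v(z)$ be the vector of the values at $z$ of all basis functions of degree at most $\gamma n$. Counting the sequences $k^n$ gives
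\begin{align*}
\E\big[P_Q^n(Q^n)\,|v(\tZ^n)|^2\big]\le e^{n(h_b(\gamma)+\gamma\log|\cA|)}.
\end{align*}
Call $i$ regular if $|v(\tZ_i^n)|^2\le M_Ie^{-n\gamma}$. By Markov's inequality, the law of large numbers for $\log P_Q^n(Q^n)$, and the choice of $\gamma$, individual $W$ is regular with probability $1-o(1)$. Let
\begin{align*}
\Gamma=\frac1{M_I}\sum_{i\ \rm regular}v(\tZ_i^n)v(\tZ_i^n)^{\mathsf T}.
\end{align*}
Since $\E[v(\tZ^n)v(\tZ^n)^{\mathsf T}]$ is the identity matrix, $\|\E\Gamma\|\le1$ in operator norm. We use the matrix Chernoff bound \cite[Theorem 5.1.1]{tropp}: a sum $\Gamma$ of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$, satisfies $\E\|\Gamma\|\le(e-1)\|\E\Gamma\|+L\log d$. Here $L=e^{-n\gamma}$ and $d\le|\cA|^n$, so $\E\|\Gamma\|\le2$ for large $n$.

By (\ref{norms}), simultaneously for all $j$, the fraction of individuals who are regular and have $p_j^{\rm lo}(\tZ_i^n)\ge1/3$ is at most $9\|\Gamma\|P_Z^n(\mathcal G_j)$. Using $\min\{1,x\}\le\sqrt x$, the Cauchy--Schwarz inequality, and (\ref{fa}), we obtain
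\begin{align*}
\Pr\{p_J^{\rm lo}(\tZ^n)\ge1/3\}\le3\sqrt{\E\|\Gamma\|\;\E P_Z^n(\mathcal G_J)}+o(1)\le3\sqrt{2\delta}+o(1).
\end{align*}
Combining this with (\ref{pj}) proves the lemma. \qed

\medskip
The next lemma takes the place of Fano's inequality for the index.

\begin{lemma}\label{lem2}
Suppose that $R_F>0$ or $R_I>H(Q)$. For small $\delta$ and large $n$,
\begin{align}
\DTC(\tZ^n|V)\ge n\big(R_I-R_S-O(\sqrt\delta)\big).
\end{align}
\end{lemma}

\noindent(Proof)\quad Since DTC is nonnegative, we may assume that $r=n(R_I-R_S-3\delta)$ is positive. By (\ref{size}),
\begin{align}
M_Se^r\le M_Ie^{-n\delta}. \label{count}
\end{align}
For $\cB\subset\cA^n$, let $\cB^\epsilon$ be the set of sequences within Hamming distance $\epsilon n$ of $\cB$. Summing over the choices of $\lfloor\epsilon n\rfloor$ free positions gives, for $\epsilon\le1/2$,
\begin{align*}
\tP^n(\cB^\epsilon)\le e^{nh_b(\epsilon)}\big(\min_x\tP(x)\big)^{-\epsilon n}\,\tP^n(\cB).
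\end{align*}
Fix $\epsilon\in(0,\delta]$ so that the factor on the right is at most $e^{nb/4}$, where $b$ is given by Lemma \ref{lem1}.

Let $\mathcal M$ be the set of all mixtures allowed in Theorem \ref{th2} for these $\epsilon$ and $r$. It is not random, and $\log|\mathcal M|\le\lceil ce^r\rceil n^c$. To each $\mu\in\mathcal M$ assign the set
\begin{align*}
\mathcal C_\mu=\big\{z:\mu(z)\ge e^{nb/2}\tP^n(z)\big\}^\epsilon,\qquad\text{for which}\qquad\tP^n(\mathcal C_\mu)\le e^{-nb/4}.
\end{align*}
For each value $v$ of $V$, apply Theorem \ref{th2} to the conditional distribution of $\tZ^n$ given $V=v$. This yields $\mu_v\in\mathcal M$ and an RV $\hat Z^n$, with conditional distribution $\mu_v$ given $V=v$, such that
\begin{align}
\Pr\{d_H(\tZ^n,\hat Z^n)>\epsilon n\}\le\frac{\DTC(\tZ^n|V)+\epsilon n+1}{r}+\epsilon. \label{apply}
\end{align}

We bound $\Pr\{\tZ^n\in\mathcal C_{\mu_V}\}$ in two ways. Suppose that $\tZ^n\in\cB_J$ and $d_H(\tZ^n,\hat Z^n)\le\epsilon n$, but $\tZ^n\notin\mathcal C_{\mu_V}$. Then $\hat Z^n\in\cB_J^\epsilon$ and $\mu_V(\hat Z^n)<e^{nb/2}\tP^n(\hat Z^n)$. Given $V$, this event has probability at most $e^{nb/2}\tP^n(\cB_J^\epsilon)\le e^{-nb/4}$. Lemma \ref{lem1} and (\ref{apply}) therefore give
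\begin{align}
\Pr\{\tZ^n\in\mathcal C_{\mu_V}\}\ge1-8\sqrt\delta-\epsilon-e^{-nb/4}-\frac{\DTC(\tZ^n|V)+\epsilon n+1}{r}. \label{lower}
\end{align}

On the other hand, each database $j$ defines a map $s\mapsto\mu_{(j,s)}$ from $\mathcal S$ to $\mathcal M$, and there are $|\mathcal M|^{M_S}$ such maps. The pairs $(\tZ_i^n,S_i)$ are i.i.d., with $\tZ_i^n$ independent of $S_i$. By Hoeffding's lemma, the expected maximum of $L$ centered averages, each of $M_I$ independent RVs in $[0,1]$, is at most $\sqrt{\log L/(2M_I)}$. Hence
\begin{align}
\Pr\{\tZ^n\in\mathcal C_{\mu_V}\}
\le\E\max_{\nu:\mathcal S\to\mathcal M}\frac1{M_I}\sum_{i=1}^{M_I}\ind\{\tZ_i^n\in\mathcal C_{\nu(S_i)}\}
\le e^{-nb/4}+\sqrt{\frac{M_S\log|\mathcal M|}{2M_I}}. \label{upper}
\end{align}
By (\ref{count}), the right-hand side tends to zero. Comparing (\ref{lower}) with (\ref{upper}) gives $\DTC(\tZ^n|V)\ge(1-10\sqrt\delta)r-\delta n-1$ for large $n$. \qed

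\medskip
\noindent\emph{Single-Letterization}:

Let $T$ be uniform on $[1,n]$ and independent of all other RVs. Define
\begin{align}
U=(T,V,\tZ_{\setminus T},Q_T),\qquad(X,Y,Z,\tZ)=(X_T,Y_T,Z_T,\tZ_T).
\end{align}
Given $Y_t$, the pair $(X_t,Z_t)$ is independent of $(V,\tZ_{\setminus t},Q_t)$. Hence $Z-X-Y-U$.

Put $\kappa_w=H(Z|\tZ)+H(\tZ|Z)$, which tends to zero as $w\downarrow0$. Replacing $Z$ by $\tZ$, as an argument or as a condition, changes a mutual information by at most $\kappa_w$. For sequences, the change is at most $n\kappa_w$. As in the converse of Wyner and Ziv \cite{wz},
\begin{align*}
I(V;Y^n|\tZ^n)&\overset{\rm(a)}=\sum_{t=1}^n\big\{H(Y_t|\tZ_t)-H(Y_t|V,\tZ^n,Y^{t-1})\big\}\\
&\overset{\rm(b)}\ge\sum_{t=1}^nI(Y_t;V,\tZ_{\setminus t},Q_t|\tZ_t)=nI(Y;U|\tZ),
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item holds because the pairs $(Y_t,\tZ_t)$ are i.i.d.,
\item holds because conditioning reduces entropy and $Q_t$ is a function of $\tZ_t$.
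\end{enumerate}
The same argument applies to $X^n$. With (\ref{cJ}) and (\ref{cL}), we obtain
\begin{align}
I(Y;U)-I(Z;U)=I(Y;U|Z)&\le R_J-R_S-R_F+2\kappa_w+O(\delta), \label{f1}\\
I(X;U)-I(Z;U)=I(X;U|Z)&\le R_L-R_F+2\kappa_w+O(\delta). \label{f2}
\end{align}
Moreover,
\begin{align}
nI(\tZ;U)\ge H(\tZ^n)-\sum_{t=1}^nH(\tZ_t|\tZ_{\setminus t},V)=I(V;\tZ^n)+\DTC(\tZ^n|V). \label{dtcid}
\end{align}
We claim that
\begin{align}
I(Z;U)\ge\max\{R_I,R_S\}+R_F-2\kappa_w-O(\sqrt\delta). \label{f3}
\end{align}
The bound with $R_S$ follows from (\ref{cS}), (\ref{dtcid}), and the nonnegativity of DTC. If $R_F>0$ or $R_I>H(Q)$, the bound with $R_I$ follows from (\ref{cS}), (\ref{dtcid}), and Lemma \ref{lem2}. In the remaining case, $R_I+R_F\le H(Q)\le I(Z;U)$ because $U$ contains $Q_T$.

By Remark \ref{rem1}, we may take $|\mathcal U|\le|\mathcal Y|+2$ in (\ref{f1}), (\ref{f2}), and (\ref{f3}). Let $\delta\downarrow0$ and then $w\downarrow0$. A limit point of the test channels $P_{U|Y}$ satisfies (\ref{r1})--(\ref{r3}). The region so defined is closed by the same compactness argument, so it contains $\mathcal R$. \qed

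\section{Proof of Theorem \ref{th2}}\label{sec5}

The proof has three steps. We first replace the distribution of $A^n$ by a density on a torus whose logarithm has a Lipschitz gradient, at a small cost in DTC. We then run the Langevin diffusion of this density for a time that does not depend on $n$. After that time, the information that the endpoint retains about the starting point is at most about the DTC, while the endpoint is still a Lipschitz function of the driving noise. Finally, we sample starting points.

We may assume $a=|\cA|\ge2$. Divide the circle $\TT=\mathbb R/\mathbb Z$ into $a$ equal arcs labeled by $\cA$, and let $\pi:\TT\to\cA$ return the label. We apply $\pi$ to vectors coordinatewise. For $\cK\subset[1,n]$, functions on $\TT^{\cK}$ are identified with periodic functions on $\mathbb R^{\cK}$. Let $\Psi_{\cK}(\Lambda)$ be the set of continuously differentiable $\psi:\TT^{\cK}\to\mathbb R$ such that
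\begin{align}
|\partial_t\psi(\theta)|\le\Lambda\quad(t\in\cK),\qquad|\nabla\psi(\theta)-\nabla\psi(\theta')|\le\Lambda|\theta-\theta'| .
\end{align}
Let $\rho_\psi$ be the distribution with density $e^\psi/\int e^\psi$. Under $\rho_\psi$, the conditional density of one coordinate given the others lies in $[e^{-\Lambda},e^\Lambda]$.

We write $\Delta(\rho)$ for the divergence of $\rho$ from the uniform distribution, and $\rho^{\setminus t}$ for the marginal of $\rho$ without coordinate $t$. In this notation,
\begin{align}
\DTC(\rho)=\sum_{t\in\cK}\big\{\Delta(\rho)-\Delta(\rho^{\setminus t})\big\}-\Delta(\rho). \label{dtcD}
\end{align}
For two distributions on $\cA^{\cK}$, $\bar d$ denotes the minimum of the expected Hamming distance over all couplings.

\subsection{Approximation by a Smooth Density}

DTC is not continuous with respect to $\bar d$ \cite{austin1}, so it does not suffice to take an arbitrary smooth approximation. We use the maximum likelihood approximation, whose optimality controls its DTC.

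\begin{lemma}\label{lem3}
For every $\alpha\in(0,1)$ there is $\Lambda=\Lambda(a,\alpha)$ with the following property. For every $n$ and every $A^n$, there are a set $\cK$ with $|\cK|\ge(1-\alpha)n$, an infinitely differentiable $\psi\in\Psi_{\cK}(\Lambda)$, and a coupling of $A^n$ with $\xi\sim\rho_\psi$ such that
\begin{align}
\E\,d_H(A_{\cK},\pi(\xi))\le\alpha n,\qquad\DTC(\rho_\psi)\le\DTC(A^n)+\alpha n. \label{l3}
\end{align}
\end{lemma}

\noindent(Proof)\quad Given $A^n$, let $\Theta_1,\dots,\Theta_n$ be independent, with $\Theta_t$ uniform on the arc labeled $A_t$. The divergence of $\Theta_{\cK}$ from the uniform distribution is $\Delta_{\cK}=|\cK|\log a-H(A_{\cK})$. For a constant $\Lambda$ to be chosen below, put
\begin{align}
\hat\Delta_{\cK}=\max_{\psi\in\Psi_{\cK}(\Lambda)}\Big\{\E\psi(\Theta_{\cK})-\log\int e^\psi\Big\}. \label{ml}
\end{align}
The maximum exists by the Arzel\`a--Ascoli theorem, since adding a constant to $\psi$ does not change the objective. The variational formula for divergence gives $\hat\Delta_{\cK}\le\Delta_{\cK}\le n\log a$.

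Let $\psi_{\cK}$ be a maximizer and $\rho_{\cK}=\rho_{\psi_{\cK}}$. The set $\Psi_{\cK}(\Lambda)$ is convex. Differentiating the objective at $\psi_{\cK}$ in the direction $\psi-\psi_{\cK}$ gives, for every $\psi\in\Psi_{\cK}(\Lambda)$,
\begin{align}
\E\psi(\Theta_{\cK})-\int\psi\,d\rho_{\cK}\ \le\ \E\psi_{\cK}(\Theta_{\cK})-\int\psi_{\cK}\,d\rho_{\cK}\ =\ \hat\Delta_{\cK}-\Delta(\rho_{\cK}). \label{opt}
\end{align}

\noindent\emph{Analysis of Hamming Distance}:

Fix $\beta\in(0,1/6)$. For $x\in\cA$, choose a smooth function $\phi_x:\TT\to[0,1]$ that vanishes outside the arc labeled $x$ and has average at least $1-\beta$ on that arc. Let $\phi=(\phi_x)_{x\in\cA}$, and let $B=B(a,\beta)$ bound $|\phi'|$ and $|\phi''|$. Let $F:\cA^{\cK}\to\mathbb R$ be $1$-Lipschitz for $d_H$, and define
\begin{align*}
\psi_F(\theta)=\max_\nu\Big\{\E_{x\sim\nu}\Big[F(x)-\sum_{t\in\cK}\big(1-\phi_{x_t}(\theta_t)\big)\Big]-\frac\beta2|m(\nu)|^2\Big\}.
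\end{align*}
Here $\nu$ ranges over the distributions on $\cA^{\cK}$, and $m(\nu)=(m_t)_{t\in\cK}$ is the vector of its one-letter marginals, so that $|m(\nu)|^2\le n$. The sum in brackets is at least $d_H(x,\pi(\theta))$. This observation and the choice $\nu=\delta_{\pi(\theta)}$ give, respectively,
\begin{align}
\psi_F\le F\circ\pi,\qquad\E\psi_F(\Theta_{\cK})\ge\E F(A_{\cK})-2\beta n. \label{psiF}
\end{align}

The quadratic term is a Moreau regularization and makes $\psi_F$ smooth. Indeed, the function $\bar F(m)=\max\{\E_\nu F:m(\nu)=m\}$ is concave and continuous on the polytope of marginals, and
\begin{align*}
\psi_F(\theta)=\Phi\big((\phi(\theta_t))_{t\in\cK}\big)-|\cK|,\qquad
\Phi(u)=\max_m\Big\{\langle m,u\rangle+\bar F(m)-\frac\beta2|m|^2\Big\}.
\end{align*}
The function $\Phi$ is the conjugate of a $\beta$-strongly convex function. Its gradient is therefore the maximizing $m$ and is $(1/\beta)$-Lipschitz \cite[Proposition 12.60]{rw}. It follows that $\partial_t\psi_F=\langle m_t,\phi'(\theta_t)\rangle$, and that $\psi_F\in\Psi_{\cK}(\Lambda_0)$ with $\Lambda_0=B+B^2/\beta$.

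Now set $\Lambda=\Lambda_0\beta^{-1}\log a$ and apply (\ref{opt}) to $(\Lambda/\Lambda_0)\psi_F$. The right-hand side of (\ref{opt}) is at most $n\log a$. With (\ref{psiF}), we obtain $\E F(A_{\cK})-\int F\circ\pi\,d\rho_{\cK}\le3\beta n$ for every $1$-Lipschitz $F$. By Kantorovich duality, there is a coupling of $A^n$ with $\xi\sim\rho_{\cK}$ such that
\begin{align}
\E\,d_H(A_{\cK},\pi(\xi))\le3\beta n. \label{close}
\end{align}
Let $\zeta=h_b(3\beta)+3\beta\log a$. Fano's inequality, applied to each coordinate, gives $H(\pi(\xi))\le H(A_{\cK})+n\zeta$. By data processing, $\Delta(\rho_{\cK})\ge|\cK|\log a-H(\pi(\xi))$. Using also (\ref{opt}) with $\psi=0$, we find that for every $\cK$,
\begin{align}
\Delta_{\cK}-n\zeta\le\Delta(\rho_{\cK})\le\hat\Delta_{\cK}\le\Delta_{\cK}. \label{sand}
\end{align}

\noindent\emph{Analysis of Dual Total Correlation}:

For $t\in\cK$, the maximizer $\psi'=\psi_{\cK\setminus\{t\}}$ also belongs to $\Psi_{\cK}(\Lambda)$. By (\ref{opt}) and the variational formula,
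\begin{align*}
\hat\Delta_{\cK\setminus\{t\}}
=\Big\{\E\psi'(\Theta_{\cK})-\int\psi'd\rho_{\cK}\Big\}+\Big\{\int\psi'd\rho_{\cK}-\log\int e^{\psi'}\Big\}
\le\hat\Delta_{\cK}-\Delta(\rho_{\cK})+\Delta(\rho_{\cK}^{\setminus t}).
\end{align*}
Substituting this and (\ref{sand}) into (\ref{dtcD}) gives
\begin{align}
\DTC(\rho_{\cK})\le\sum_{t\in\cK}\big(\hat\Delta_{\cK}-\hat\Delta_{\cK\setminus\{t\}}\big)-\Delta_{\cK}+n\zeta. \label{dtcK}
\end{align}

Let $d_k$ and $\hat d_k$ be the averages of $\Delta_{\cK}$ and $\hat\Delta_{\cK}$ over all sets of size $k$. The increment $d_k-d_{k-1}$ equals $\log a$ minus the average entropy of one symbol given $k-1$ others. It therefore lies in $[0,\log a]$ and is nondecreasing in $k$. Also, $\DTC(A^n)=n(d_n-d_{n-1})-d_n$.

Fix $\sigma\in(0,1)$ and put $l=\lceil\sigma n\rceil$. By (\ref{sand}), there is $k$ with $n-l<k\le n$ and
\begin{align*}
\hat d_k-\hat d_{k-1}\le\frac{\hat d_n-\hat d_{n-l}}{l}\le\frac{d_n-d_{n-l}+n\zeta}{l}\le d_n-d_{n-1}+\frac\zeta\sigma .
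\end{align*}
For this $k$ we have $k\ge(1-\sigma)n$ and $d_k\ge d_n-\sigma n\log a$. The average of the right-hand side of (\ref{dtcK}) over sets of size $k$ is $k(\hat d_k-\hat d_{k-1})-d_k+n\zeta$. Hence some set $\cK$ of size $k$ satisfies
\begin{align}
\DTC(\rho_{\cK})\le\DTC(A^n)+n\big(\zeta/\sigma+\zeta+\sigma\log a\big). \label{dtcfin}
\end{align}

Choose $\sigma\le\alpha$ with $\sigma\log a<\alpha/2$. Then choose $\beta$ with $3\beta<\alpha$ and $\zeta/\sigma+\zeta<\alpha/2$. By (\ref{close}) and (\ref{dtcfin}), $\psi_{\cK}$ satisfies (\ref{l3}) with strict inequalities. Convolution with a narrow smooth kernel keeps $\psi_{\cK}$ in $\Psi_{\cK}(\Lambda)$ and changes it by an arbitrarily small amount in the supremum norm. Hence (\ref{l3}) also holds for an infinitely differentiable $\psi$. \qed

\subsection{Decomposition by a Diffusion}

Let $\psi\in\Psi_{\cK}(\Lambda)$ be infinitely differentiable, and put $\rho=\rho_\psi$. Consider the Langevin diffusion
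\begin{align}
d\xi(\tau)=\nabla\psi(\xi(\tau))\,d\tau+\sqrt2\,dB(\tau),\qquad\xi(0)\sim\rho, \label{sde}
\end{align}
where $B(\cdot)$ is a standard Brownian motion independent of $\xi(0)$. It is stationary and reversible. For $\tau>0$, its transition density $f_\tau(\theta,\theta')$ with respect to $\rho$ is smooth and positive. In the second variable, it solves $\partial_\tau f_\tau=\sum_t\partial_t^2f_\tau+\langle\nabla\psi,\nabla f_\tau\rangle$ (see, e.g., \cite{bgl}).

\begin{lemma}\label{lem4}
For every $\alpha>0$ there is a time $\tau_*$, depending only on $\Lambda$ and $\alpha$, such that
\begin{align}
I(\xi(0);\xi(\tau_*))\le\DTC(\rho)+\alpha n.
\end{align}
\end{lemma}

\noindent(Proof)\quad Put $I_\tau=I(\xi(0);\xi(\tau))$. Given $\xi(0)=\theta$, Girsanov's formula bounds the divergence of $\xi(1)$ from $\theta+\sqrt2B(1)$ by $\frac14\sup|\nabla\psi|^2\le\Lambda^2n/4$. Each coordinate of $\theta+\sqrt2B(1)$ has density at most $2$ on $\TT$. The mutual information is at most the average divergence of the conditional distribution from the uniform one. Hence $I_1\le c_1n$ with $c_1=\Lambda^2/4+\log2$.

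Integration by parts gives $dI_\tau/d\tau=-\E|\nabla\log f_\tau|^2$, where $f_\tau$ is evaluated at $(\xi(0),\xi(\tau))$. For any $\tau_*>1$, there is therefore a time $\tau$ with $1\le\tau\le\tau_*$ and
\begin{align}
\E|\nabla\log f_\tau|^2\le\frac{c_1n}{\tau_*-1}. \label{fisher}
\end{align}

Write $\xi=\xi(\tau)$. Fix $t$ and the values of $\xi(0)$ and $\xi_{\setminus t}$. Let $\nu_0$ be the conditional distribution of $\xi_t$ given $\xi_{\setminus t}$, and let $\nu_1$ be its conditional distribution given $\xi_{\setminus t}$ and $\xi(0)$. The ratio $u=d\nu_1/d\nu_0$ is proportional to $f_\tau$ as a function of the $t$th coordinate. Since $\min u\le1$ and the density of $\nu_0$ is at least $e^{-\Lambda}$,
\begin{align*}
D(\nu_1\|\nu_0)\le\log\max u\le\max u-\min u\le\int_{\TT}|u'|\le e^\Lambda\int|\partial_t\log f_\tau|\,d\nu_1 .
\end{align*}
Averaging, summing over $t$, and using the Cauchy--Schwarz inequality and (\ref{fisher}), we obtain
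\begin{align*}
\sum_{t\in\cK}I(\xi(0);\xi_t|\xi_{\setminus t})\le ne^\Lambda\sqrt{\frac{c_1}{\tau_*-1}}=\alpha n
\end{align*}
for $\tau_*=1+c_1e^{2\Lambda}/\alpha^2$.

Let $h$ denote differential entropy. The chain rule gives $h(\xi|\xi(0))\ge\sum_th(\xi_t|\xi_{\setminus t},\xi(0))$. Hence
\begin{align*}
I_{\tau_*}\le I_\tau\le h(\xi)-\sum_{t\in\cK}h(\xi_t|\xi_{\setminus t},\xi(0))
=\DTC(\rho)+\sum_{t\in\cK}I(\xi(0);\xi_t|\xi_{\setminus t}),
\end{align*}
which proves the lemma. \qed

\medskip
Let $P_\theta$ be the conditional distribution of $\pi(\xi(\tau_*))$ given $\xi(0)=\theta$.

\begin{lemma}\label{lem5}
There is $c_2=c_2(a,\Lambda,\tau_*,\alpha)$ with the following property. For every $n\ge2$ and $\cK\subset[1,n]$, there is a set $\mathcal D_{\cK}$ of at most $\exp(n^{c_2})$ distributions on $\cA^{\cK}$, not depending on $\psi$, such that some measurable map $\theta\mapsto\mu_\theta\in\mathcal D_{\cK}$ satisfies
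\begin{align}
\int\bar d(P_\theta,\mu_\theta)\,d\rho(\theta)\le\alpha n.
\end{align}
\end{lemma}

\noindent(Proof)\quad Fix $\gamma\in(0,1)$. Lift (\ref{sde}) to $\mathbb R^{\cK}$ and condition on $\xi(0)=\theta$. We approximate $\xi(\tau_*)$ in three stages, each with error at most $\gamma\sqrt n$ in the norm $\|\cdot\|=(\E|\cdot|^2)^{1/2}$.

First, apply the Euler scheme with $L$ steps of length $s=\tau_*/L$:
\begin{align*}
\hat\xi^{(0)}=\theta,\qquad\hat\xi^{(j+1)}=\hat\xi^{(j)}+s\nabla\psi(\hat\xi^{(j)})+\sqrt{2s}\,G_j .
\end{align*}
Here $G=(G_0,\dots,G_{L-1})$ consists of the normalized increments of $B(\cdot)$. It is a standard Gaussian vector of dimension at most $Ln$. Within one step, the diffusion moves by at most $(\Lambda s+\sqrt{2s})\sqrt n$ in norm. The errors $e_j=\|\xi(js)-\hat\xi^{(j)}\|$ therefore satisfy
\begin{align*}
e_{j+1}\le(1+\Lambda s)e_j+\Lambda s(\Lambda s+\sqrt{2s})\sqrt n,
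\qquad\text{so that}\qquad e_L\le e^{\Lambda\tau_*}(\Lambda s+\sqrt{2s})\sqrt n .
\end{align*}
This is at most $\gamma\sqrt n$ for some $L$ that does not depend on $n$.

Second, changing $G$ to $G'$ changes $\hat\xi^{(L)}$ by at most $e^{\Lambda\tau_*}\sqrt{2s}\sum_j|G_j-G_j'|\le\ell|G-G'|$, where $\ell=e^{\Lambda\tau_*}\sqrt{2\tau_*}$. Thus each coordinate of $\hat\xi^{(L)}$ is an $\ell$-Lipschitz function $F$ of $G$. Its coefficients $\hat F(\mathbf k)$ in the orthonormal basis of Hermite polynomials satisfy
\begin{align*}
\sum_{\mathbf k}\deg(\mathbf k)\,\hat F(\mathbf k)^2=\E|\nabla F(G)|^2\le\ell^2 .
\end{align*}
Deleting all terms of degree greater than $d=\lceil\ell^2/\gamma^2\rceil$ causes a mean square error of at most $\gamma^2$ in each coordinate.

Third, each coordinate now has at most $(Ln+1)^d$ coefficients. The nonconstant ones have absolute value at most $\ell$, and the constant one matters only modulo $1$. Round them to multiples of $\gamma(Ln+1)^{-d}$. This again causes a mean square error of at most $\gamma^2$ in each coordinate.

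The result is a polynomial map $F_\theta$. It belongs to a fixed set of maps whose cardinality has logarithm at most a constant multiple of $n(Ln+1)^d\log n$. With $\mathrm{dist}$ denoting the distance on $\TT$, it satisfies
\begin{align}
\E\Big[\sum_{t\in\cK}\mathrm{dist}\big(\xi_t(\tau_*),F_{\theta,t}(G)\big)^2\,\Big|\,\xi(0)=\theta\Big]\le9\gamma^2n. \label{poly}
\end{align}
Let $\mathcal D_{\cK}$ consist of the distributions of $\pi(F(G))$ for all maps $F$ in this set, and let $\mu_\theta$ correspond to $F_\theta$.

Finally, average over $\theta\sim\rho$ and let $u>0$. The labels of $\xi_t(\tau_*)$ and $F_{\theta,t}(G)$ can differ only if their distance exceeds $u$, or if $\xi_t(\tau_*)$ lies within $u$ of an endpoint of an arc. The density of $\xi_t(\tau_*)$ is at most $e^\Lambda$. By (\ref{poly}), the expected Hamming distance is at most $n(9\gamma^2/u^2+2aue^\Lambda)$. Choosing first $u$ and then $\gamma$ makes this at most $\alpha n$. \qed

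\subsection{Sampling the Components}

Put $\alpha=\epsilon^2/12$, and take $\Lambda$, $\tau_*$, and $c_2$ from Lemmas \ref{lem3}--\ref{lem5}. Extend the members of each $\mathcal D_{\cK}$ to $\cA^n$ by placing a fixed letter outside $\cK$, and let $\mathcal D_n$ be the union over all $\cK$. Choose $c\ge\epsilon^{-2}$ such that $2^n\exp(n^{c_2})\le\exp(n^c)$ for all $n\ge2$.

Given $A^n$, take $\cK$, $\rho=\rho_\psi$, and $\xi\sim\rho$ from Lemma \ref{lem3}. Put $f=f_{\tau_*}$ and $I_*=I(\xi(0);\xi(\tau_*))$. By Lemmas \ref{lem3} and \ref{lem4},
\begin{align}
I_*\le\DTC(A^n)+2\alpha n. \label{Istar}
\end{align}

We now use the soft covering argument of \cite{hv}. Draw $\theta^{(1)},\dots,\theta^{(N)}$ independently from $\rho$. Let $\bar\rho$ have density $\frac1N\sum_lf(\theta^{(l)},\cdot)$ with respect to $\rho$, and let $\bar\mu=\frac1N\sum_l\mu_{\theta^{(l)}}$. For fixed $\theta'$, the RVs $f(\theta^{(l)},\theta')$ are i.i.d.\ with mean one. Split each of them as $f\ind\{f\le e^r\}+f\ind\{f>e^r\}$. The first part has variance at most $e^r$. The mean absolute deviation of the second part is at most twice its mean. Integrating over $\theta'$ bounds the total variation distance by
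\begin{align*}
\E\,\mathrm{TV}(\bar\rho,\rho)\le\frac12\sqrt{\frac{e^r}{N}}+\Pr\{\log f(\xi(0),\xi(\tau_*))>r\}\le\frac\epsilon2+\frac{I_*+1}{r}.
\end{align*}
The last step is Markov's inequality, since $\log f(\xi(0),\xi(\tau_*))$ has mean $I_*$ and its negative part has mean at most $1/e$.

The image of $\bar\rho$ under $\pi$ is $\bar P=\frac1N\sum_lP_{\theta^{(l)}}$. Lemma \ref{lem5} and the convexity of $\bar d$ give $\E\,\bar d(\bar P,\bar\mu)\le\alpha n$. We can therefore fix the points $\theta^{(l)}$ so that
\begin{align}
\mathrm{TV}(\bar\rho,\rho)+\frac{3\,\bar d(\bar P,\bar\mu)}{\epsilon n}\le\frac{I_*+1}{r}+\frac\epsilon2+\frac{3\alpha}{\epsilon}. \label{select}
\end{align}

Join three couplings: that of $A^n$ and $\xi$ from Lemma \ref{lem3}, a maximal coupling of $\xi$ and $\bar\xi\sim\bar\rho$, and an optimal coupling of $\pi(\bar\xi)$ and $\hat A_{\cK}\sim\bar\mu$. At most $\alpha n\le\epsilon n/3$ coordinates lie outside $\cK$. Hence $d_H(A^n,\hat A^n)>\epsilon n$ implies that $\xi\ne\bar\xi$, or that one of $d_H(A_{\cK},\pi(\xi))$ and $d_H(\pi(\bar\xi),\hat A_{\cK})$ exceeds $\epsilon n/3$. By Markov's inequality, (\ref{l3}), (\ref{select}), and (\ref{Istar}),
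\begin{align*}
\Pr\{d_H(A^n,\hat A^n)>\epsilon n\}\le\frac{I_*+1}{r}+\frac\epsilon2+\frac{6\alpha}{\epsilon}
\le\frac{\DTC(A^n)+\epsilon n+1}{r}+\epsilon .
\end{align*}
This proves (\ref{struct}). \qed

\section{Conclusion and Future Works}\label{sec6}

We characterized the capacity region of biometric membership verification with secret binding, for finite memoryless sources and arbitrary joint encoders. Compared with the identification system of \cite{yy}, the population and the key no longer share the rate $I(Z;U)$ additively. For pure membership verification, the template and privacy-leakage rates fall by exactly the rate of the index. The population-independent storage of a Bloom filter is impossible once the population rate exceeds the entropy of the common part of the two observations.

These results concern first-order rates. They do not determine the storage when $\log M_I=o(n)$, because the error terms in Theorem \ref{th2} are of order $\epsilon n$. That regime remains open, as do the extensions to Gaussian sources and to unnormalized secrecy-leakage.

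\begin{thebibliography}{99}

\bibitem{willems} F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, ``On the capacity of a biometrical identification system,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2003, p. 82.

\bibitem{tuncel} E. Tuncel, ``Capacity/storage tradeoff in high-dimensional identification systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, pp. 2097--2106, 2009.

\bibitem{iw} T. Ignatenko and F. M. J. Willems, ``Fundamental limits for privacy-preserving biometric identification systems that support authentication,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 10, pp. 5583--5594, 2015.

\bibitem{gunlu} O. G\"unl\"u and G. Kramer, ``Privacy, secrecy, and storage with multiple noisy measurements of identifiers,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 11, pp. 2872--2883, 2018.

\bibitem{yy} V. Yachongka and H. Yagi, ``Fundamental limits of identification system with secret binding under noisy enrollment,'' arXiv:1905.03598, 2019.

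\bibitem{yygs} V. Yachongka and H. Yagi, ``Identification, secrecy, template, and privacy-leakage of biometric identification system under noisy enrollment,'' arXiv:1902.01663, 2019.

\bibitem{yystrong} V. Yachongka and H. Yagi, ``Fundamental limits of biometric identification systems with strong secrecy,'' arXiv:2002.05100, 2020.

\bibitem{bloom} B. H. Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' \emph{Commun. ACM}, vol. 13, no. 7, pp. 422--426, 1970.

\bibitem{carter} L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, ``Exact and approximate membership testers,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1978, pp. 59--65.

\bibitem{bloomier} B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal, ``The Bloomier filter: An efficient data structure for static support lookup tables,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2004, pp. 30--39.

\bibitem{guo} A. Guo and J. Li, ``Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing,'' arXiv:2602.00906, 2026.

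\bibitem{kirsch} A. Kirsch and M. Mitzenmacher, ``Distance-sensitive Bloom filters,'' in \emph{Proc. Workshop on Algorithm Engineering and Experiments}, 2006, pp. 41--50.

\bibitem{goswami} M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen, ``Distance sensitive Bloom filters without false negatives,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2017, pp. 257--269.

\bibitem{gheisari1} M. Gheisari, T. Furon, L. Amsaleg, B. Razeghi, and S. Voloshynovskiy, ``Aggregation and embedding for group membership verification,'' in \emph{Proc. IEEE Int. Conf. Acoustics, Speech and Signal Processing}, 2019.

\bibitem{gheisari2} M. Gheisari, T. Furon, and L. Amsaleg, ``Group membership verification with privacy: Sparse or dense?'' arXiv:2002.10362, 2020.

\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, no. 2, pp. 133--156, 1978.

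\bibitem{austin1} T. Austin, ``Multi-variate correlation and mixtures of product measures,'' \emph{Kybernetika}, vol. 56, no. 3, pp. 459--499, 2020.

\bibitem{eldan} R. Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, vol. 28, pp. 1548--1596, 2018.

\bibitem{austin2} T. Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, vol. 128, pp. 1--119, 2018.

\bibitem{koehler} F. Koehler, H. Lee, and T.-D. Vuong, ``Efficiently learning and sampling multimodal distributions with data-based initialization,'' arXiv:2411.09117, 2024.

\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{gacs} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, no. 2, pp. 149--162, 1973.

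\bibitem{varshney} L. R. Varshney and V. K. Goyal, ``Benefiting from disorder: Source coding for unordered data,'' arXiv:0708.2310, 2007.

\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol. 8, no. 1--2, pp. 1--230, 2015.

\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, pp. 1--10, 1976.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{hv} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, pp. 752--772, 1993.

\end{thebibliography}

\end{document}
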